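\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Cf}{\mathcal{C}_f}
\newcommand{\Pp}{\mathcal{P}_+}
\newcommand{\Ln}{\Delta_\nu}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\dist}{\mathrm{dist}}

\title{Which $f$-Divergence Flows Approximate Optimal Transport?\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the gradient flow of an $f$-divergence moves particles at a
nearly optimal cost. Such flows were proposed for generative learning as
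linearizations of the Monge--Amp\`ere equation, and it was left open whether the
resulting map approximates optimal transport globally. We fix a smooth positive
target on the torus of dimension $m\ge3$. First, for the power divergences with
$f''(z)=z^{\alpha-2}$, we prove that the quadratic cost of the flow map is within a
constant factor of the optimal cost, uniformly over all smooth positive reference
distributions, if and only if $\alpha>1-2/m$. We then obtain the same guarantee for a class that
contains the Pearson $\chi^2$, Kullback--Leibler and logD divergences, and show that
it fails for the Jensen--Shannon divergence. We further prove that for every $f$ the
factor tends to one as the initial density ratio tends uniformly to one. The upper
bound combines a Lyapunov functional defined by an obstacle problem with almost
orthogonality of the particle displacements at different time scales.
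\end{abstract}

\section{Introduction}
An implicit generative model describes a distribution through a map that carries a
reference distribution onto it. Generative adversarial networks \cite{goodfellow}
train this map directly. Particle methods instead assemble it from small steps: they
estimate the density ratio between the particles and the data, and move the particles
in the direction of steepest descent of an $f$-divergence \cite{johnson,vgrow}.

Gao, Huang, Jiao and Liu \cite{gao} derive this procedure by linearizing the
Monge--Amp\`ere equation, and present it as a tractable route to the optimal transport
map. They run it with four divergences, Pearson $\chi^2$, Kullback--Leibler (KL),
Jensen--Shannon (JS) and logD, and ask how the choice affects the outcome. Each
infinitesimal step is an optimal transport, but a composition of such steps need not
be. The later version of their work leaves the global quality of the approximation as
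an open problem \cite[Remark 3.2]{ept}. Exact optimality already fails for KL with a
Gaussian target \cite{tanana,lavenant}. The classical estimate, through the length of
the flow, bounds the cost by the initial divergence \cite{ottovillani}. That divergence
can be arbitrarily larger than the optimal cost.

In this paper, we compare the cost of the flow map with the optimal cost itself. The
answer depends on the divergence, through its behavior at large density ratios. For
$\chi^2$, KL and logD the two costs are comparable, however concentrated the reference
distribution is. For JS they are not: the cost of the flow can be as large as the
square root of the optimal cost while the latter tends to zero. Among the power
divergences the transition occurs exactly at $\alpha=1-2/m$. This is below the
threshold $1-1/m$ of displacement convexity, and the proof does not need the energy to
be geodesically convex. When the density ratio is uniformly close to one, every
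divergence gives an asymptotically optimal cost. All results concern the
continuous-time flow at the population level, on the torus. Proofs are in the appendix.

\section{Notation, background and theory}
We work on $\mathbb{T}^m=\mathbb{R}^m/\mathbb{Z}^m$ with $m\ge3$ and flat distance
$\dist$. Functions on $\mathbb{T}^m$ are identified with periodic functions. Let $\Pp$
be the set of probability measures with smooth positive densities. The target
$\nu\in\Pp$ is fixed and has density $p=e^{-V}$, and $\Ln=\Delta-\nabla V\cdot\nabla$.
We write $\|\cdot\|_s$ for the $L^s(\nu)$ norm of a function and for the $L^s$ norm of
a random variable. Positive constants $c,C$ depend only on $m,p,f$ unless we say
otherwise. They never depend on the reference distribution. The symbol $\asymp$ denotes
a two-sided bound with such constants.

The Hardy--Littlewood maximal operator $M$ is bounded on $L^s(\nu)$ for $s>1$, and
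every $h\in C^1$ satisfies \cite{hajlasz}
\begin{equation}\label{lusin}
|h(x)-h(y)|\le C|x-y|\big(M|\nabla h|(x)+M|\nabla h|(y)\big).
\end{equation}

\subsection{Wasserstein distance and optimal transport}
The optimal quadratic cost $\W^2(\mu,\nu)$ is the minimum of $\E\,\dist(X,Y)^2$ over
couplings with $X\sim\mu$ and $Y\sim\nu$. The target satisfies the Poincar\'e and
logarithmic Sobolev inequalities, and hence \cite{ottovillani}
\begin{equation}\label{tal}
\W^2(\mu,\nu)\le C\,\mathrm{KL}(\mu\Vert\nu)\qquad\text{for all }\mu.
\end{equation}
If $\mu\in\Pp$ has density $q$, the minimum is attained by a smooth map
$S(x)=x+\xi(x)$. Here $\xi$ is a periodic gradient field, $|\xi(x)|=\dist(x,S(x))$,
the matrix $\mathbf{I}+\nabla\xi$ is positive definite, and the Monge--Amp\`ere
equation holds \cite{cordero}:
\begin{equation}\label{ma}
\det(\mathbf{I}+\nabla\xi)=q/(p\circ S).
\end{equation}

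\subsection{Gradient flows of $f$-divergences}
Let $f\in C^\infty(0,\infty)$ satisfy $f''>0$ and $f(1)=f'(1)=0$. For a measure $\mu$
with density ratio $r=q/p$, put $\D_f(\mu\Vert\nu)=\int f(r)\dd\nu$. We set
\[
a(z)=zf''(z),\qquad \varphi(z)=\int_1^z a(s)\dd s .
\]
The \emph{power divergence} $f_\alpha$ is given by $f_\alpha''(z)=z^{\alpha-2}$, that is,
by $a(z)=z^{\alpha-1}$. The gradient flow $\mu_t=r_t\nu$ started at $\mu\in\Pp$, and its
particles, are defined by
\begin{equation}\label{flow}
\partial_t r_t=\Ln\varphi(r_t),\qquad
v_t=-\nabla f'(r_t)=-\frac{\nabla\varphi(r_t)}{r_t},\qquad
\ddt X_t=v_t(X_t),\quad X_0\sim\mu .
\end{equation}
We lift trajectories to $\mathbb{R}^m$. For smooth positive initial data of any mass,
the equation for $r_t$ has a unique smooth global solution, and the comparison
principle holds \cite{lsu}. For convex $\Psi$,
\begin{equation}\label{diss}
\ddt\int\Psi(r_t)\dd\nu=-\int\Psi''(r_t)\,a(r_t)\,|\nabla r_t|^2\dd\nu .
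\end{equation}
In particular $\ddt\D_f(\mu_t\Vert\nu)=-I(t)$, where $I(t)=\E|v_t(X_t)|^2$. By the
Poincar\'e inequality and parabolic regularity, $r_t$ converges to its mean
exponentially fast in every $C^k$ norm, with constants that depend on $r_0$. Thus
$X_t\sim\mu_t$ converges to a limit $X_\infty\sim\nu$. The \emph{flow map} is
$X_0\mapsto X_\infty$, and its cost is
\[
\Cf(\mu)=\E\,\dist(X_0,X_\infty)^2\ \ge\ \W^2(\mu,\nu).
\]

\subsection{Transport cost of the flow map}
\begin{theorem}\label{th1}
Suppose that one of the following conditions holds.
\begin{enumerate}[(A)]
\item The function $a$ is nondecreasing, $a(z)\asymp z^{\alpha-1}$ on $[1,\infty)$ for
some $\alpha\ge1$, and $za(z)\le C\int_0^za(s)\dd s$ on $(0,1]$.
\item $a(z)=z^{\alpha-1}$ with $1-2/m<\alpha<1$.
\end{enumerate}
Then there is $C=C(m,p,f)$ such that
\[
\Cf(\mu)\le C\,\W^2(\mu,\nu)\qquad\text{for every }\mu\in\Pp .
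\]
\end{theorem}

No bound on the density ratio, on its derivatives or on the initial divergence enters
the constant. The exponent $1-2/m$ cannot be improved.

\begin{theorem}\label{th2}
Suppose that $\varphi(z)\le Cz^{1-2/m}$ on $[1,\infty)$. Then there are $c>0$ and
$\mu^{(n)}\in\Pp\setminus\{\nu\}$ such that
\[
\W(\mu^{(n)},\nu)\to0\qquad\text{and}\qquad \Cf(\mu^{(n)})\ge c\,\W(\mu^{(n)},\nu).
\]
In particular, $\Cf(\mu)/\W^2(\mu,\nu)$ is unbounded.
\end{theorem}

This failure requires extreme density ratios, as the next result shows.

\begin{theorem}\label{th3}
For every $f$ and every $B>1$ there is $C=C(m,p,f,B)$ such that, whenever $\mu\in\Pp$
and $1/B\le r_0\le B$,
\[
\Cf(\mu)\le\big(1+C\|r_0-1\|_\infty\big)\,\W^2(\mu,\nu).
\]
\end{theorem}

\subsection{Estimates along the flow}
From now on $\sW=\W(\mu,\nu)$. For a density ratio $r$, let $\psi$ solve
$-\Ln\psi=r-1$. Along \eqref{flow} we have $\partial_t\nabla\psi_t=-\nabla\varphi(r_t)$,
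so $\|\nabla\psi_t\|_2^2$ decreases. However, its initial value is not controlled by
$\sW$, and it blows up as $\mu$ approaches an atomic measure. We therefore cap the
density at a level $K\ge4$, by setting
\begin{equation}\label{NK}
N_K(r)=\min_{\lambda\in H^1,\ \lambda\ge0}
\Big\{\|\nabla(\psi-\lambda)\|_2^2+2(K-1)\int\lambda\dd\nu\Big\}.
\end{equation}

\begin{lemma}\label{lem1}
\begin{enumerate}[(i)]
\item For each $\theta\in(1/m,2/m)$ we have $N_K(r_0)\le C_\theta K^{1-\theta}\sW^2$.
\item If $\varphi(0+)>-\infty$, then $t\mapsto N_K(r_t)$ is locally Lipschitz and, for
almost every $t$,
\[
\ddt N_K(r_t)\le-2\int(r_t\wedge K-1)\varphi(r_t)\dd\nu+4|\varphi(0+)|\,\mu_t(r_t>K/2).
\]
\end{enumerate}
\end{lemma}

Under (A) or (B) we have $\alpha+2/m>1$. We can therefore fix $\beta$ and put
\[
\max(1,\alpha)<\beta<\alpha+2/m,\qquad e(t)=\D_{f_\beta}(\mu_t\Vert\nu).
\]
Using Lemma \ref{lem1} at all levels $K$ gives the first main estimate.

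\begin{proposition}\label{prop1}
Under (A) or (B),
\[
\int_0^\infty e(t)\dd t+\int_0^\infty tI(t)\dd t+\|X_\infty-X_1\|_2^2\le C\sW^2 .
\]
\end{proposition}

The bound on $\int tI(t)\dd t$ says that the displacements over dyadic time intervals
are square summable. To add them up we must control their correlations. Fix
$\chi\in C_c^\infty((1/4,4))$ with $0\le\chi\le1$ and $\chi=1$ on $[1/2,2]$. Let
$G(z)=\int_1^z\chi(s)f''(s)\dd s$, and define
\[
w_t=\chi(r_t)v_t=-\nabla G(r_t),\qquad
Q(t)=\int\frac{|v_t|^4}{a(r_t)}\dd\mu_t,\qquad
H(t)=\|\Ln G(r_t)\|_2^2+\|\nabla w_t\|_2^2 .
\]

\begin{proposition}\label{prop2}
Under (A) or (B), $\displaystyle\int_0^1t^2\big(Q(t)+H(t)\big)\dd t\le C\sW^2$.
\end{proposition}

These estimates make the correlation between times $t<s$ decay like $(t/s)^{1/4}$.
The following lemma then performs the summation.

\begin{lemma}\label{lem2}
Let $A\ge0$ on $(0,\infty)$ and $[A]=\int_0^\infty A(t)\dd t/t$. Let $\eta\in(0,1]$, and
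let $\eta_1,\eta_2,\eta_3\ge0$ have sum one. Then
\[
\iint_{t<s}\Big(\frac ts\Big)^{1/4}A(t)^{\eta_1}A(s)^{\eta_2}
\Big(\int_t^sA(\tau)^\eta\frac{\mathrm{d}\tau}{\tau}\Big)^{\eta_3/\eta}
\frac{\mathrm{d}t\dd s}{ts}\le C_\eta[A].
\]
\end{lemma}

\section{A criterion for choosing the divergence}
We call $f$ \emph{near-optimal} for $\nu$ if $\Cf(\mu)\le C\,\W^2(\mu,\nu)$ for all
$\mu\in\Pp$. Theorems \ref{th1} and \ref{th2} cover complementary ranges of the power
family, so they classify it completely.

\begin{corollary}
For every $m\ge3$ and every $\nu\in\Pp$, the power divergence $f_\alpha$ is
near-optimal if and only if $\alpha>1-2/m$.
\end{corollary}

Table \ref{tab} applies the two theorems to the four divergences used in \cite{gao}
and to two others. The logD divergence of \cite{vgrow} is the one associated with the
non-saturating adversarial loss, while JS is associated with the original minimax loss.
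They fall on opposite sides of the threshold in every dimension $m\ge3$.

\begin{table}[ht]
\centering
\caption{Near-optimality of common divergences for $m\ge3$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Divergence & $f''(z)$ & Growth of $\varphi$ & Near-optimal\\
\midrule
Pearson $\chi^2$ & $1$ & $z^2$ & yes\\
KL & $1/z$ & $z$ & yes\\
logD & $1/(1+z)$ & $z$ & yes\\
Squared Hellinger & $z^{-3/2}$ & $z^{1/2}$ & exactly when $m=3$\\
JS & $1/(z(1+z))$ & $\log z$ & no\\
Reverse KL & $z^{-2}$ & $\log z$ & no\\
\bottomrule
\end{tabular}
\end{table}

The threshold has a simple heuristic explanation. A cluster of fixed mass and radius
$\rho$ has density ratio of order $\rho^{-m}$, and loses mass at a rate of order
$\varphi(\rho^{-m})\rho^{m-2}$. If $\varphi$ grows slowly, small clusters are nearly
frozen. The remaining particles then travel far in order to fill regions whose mass is
already present but cannot move. Concentrated references are natural in \cite{gao},
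where the outer loop starts the particles on the image of a low-dimensional latent space.

\section{Related works}
The flow map of the KL divergence underlies the argument of Otto and Villani
\cite{ottovillani}, and was studied as a transport map by Kim and Milman \cite{kim}.
Tanana \cite{tanana} and Lavenant and Santambrogio \cite{lavenant} showed that it can
differ from the optimal map. Khrulkov et al.\ \cite{khrulkov} found the two costs
numerically very close for the standard Gaussian target. Fathi, Mikulincer and Shenfeld
\cite{fathi} point out that the two constructions have the same linearization.
Theorem \ref{th3} is a quantitative form of that observation for the cost, valid for
every $f$ and uniform in the oscillation scale of $r_0$. The stability of the
Kim--Milman map is studied in \cite{cpz,cep}. These works concern the KL flow, for which
\eqref{flow} is linear. The flows treated here include degenerate and singular
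nonlinear diffusions.

The exponent $1-2/m$ is the classical critical exponent of fast diffusion
\cite{ab,herrero}. Brezis and Friedman \cite{brezis} discovered that point masses do not
spread at or below it. We use their mechanism in Theorem \ref{th2}, and add the
Lagrangian argument that turns it into a lower bound on the cost. The larger threshold
$1-1/m$ for displacement convexity is due to McCann \cite{mccann}.

Several tools come from elsewhere. The obstacle problem in \eqref{NK} is partial
balayage \cite{gustafsson}. The use of \eqref{lusin} along trajectories follows Crippa
and De Lellis \cite{crippa}. The gradient estimate in case (B) is a Bernstein argument of
the kind developed in \cite{lnvv}. The last step in the proof of Theorem \ref{th3}
refines an argument of Loeper \cite{loeper}.

\section{Conclusion and future work}
Linearizing the Monge--Amp\`ere equation by an $f$-divergence flow gives an
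asymptotically optimal cost when the density ratio is uniformly close to one. Without
such a bound, near-optimality depends on the divergence, and for the power family it
holds exactly when $\alpha>1-2/m$.

Our constants depend on the dimension and on the target, and we have not tried to
optimize them. We do not treat dimension two, noncompact targets, estimated density
ratios or time discretization. A general $f$ may also satisfy the hypotheses of neither
Theorem \ref{th1} nor Theorem \ref{th2}. It would be interesting to find a single
necessary and sufficient condition on $\varphi$.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem1}}
\begin{proof}
Up to a constant, the functional in \eqref{NK} equals
$\int(|\nabla\lambda|^2+2(K-r)\lambda)\dd\nu$. It is coercive on $\{\lambda\ge0\}$, by the
Poincar\'e inequality and because $\int(K-r)\dd\nu>0$. By the regularity theory of the
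obstacle problem \cite[Chapter IV]{ks}, the minimizer $\lambda$ lies in $W^{2,s}$ for
all finite $s$, and $\sigma=r+\Ln\lambda$ satisfies almost everywhere
\begin{equation}\label{obs}
\sigma\le K,\qquad \sigma=K\ \text{ on }\Omega=\{\lambda>0\},\qquad
\sigma=r\ \text{ off }\Omega .
\end{equation}
Put $g=\psi-\lambda$, so that $-\Ln g=\sigma-1\le K$. Since
$\int\nabla g\cdot\nabla\lambda\dd\nu=(K-1)\int\lambda\dd\nu$, we have
\begin{equation}\label{dual}
N_K(r)=2\int g\,(r-1)\dd\nu-\|\nabla g\|_2^2 .
\end{equation}

(i) Let $k=m\theta\in(1,2)$, $k^*=mk/(m-k)$ and $\Gamma=(M|\nabla g|^k)^{1/k}$. Constants
may now depend on $\theta$. As $2/k>1$, we have $\|\Gamma\|_2\le C\|\nabla g\|_2$. The
average of $g$ over $B(y,\rho)$ differs from $g(y)$ by at most $C\rho M|\nabla g|(y)$.
Together with the Sobolev--Poincar\'e inequality, this gives
\[
\Big(\frac1{|B(y,\rho)|}\int_{B(y,\rho)}|g-g(y)|^{k^*}\Big)^{1/k^*}\le C\rho\,\Gamma(y),
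\qquad\rho>0 .
\]
Let $R=|x-y|\in(0,\sqrt m]$ and $\epsilon\in(0,1]$. For $j\ge0$ the ball
$B(x,2^j\epsilon R)$ lies in $B(y,2^{j+1}R)$, and the ratio of the volumes is
$(\epsilon/2)^m$. By H\"older's inequality, the average of $|g-g(y)|$ over the smaller
ball is at most $C2^j\epsilon^{-m/k^*}R\,\Gamma(y)$.

For $t\le m$, the kernel of $P_t=e^{t\Ln}$ on $\mathbb{R}^m$ is bounded by
$Ct^{-m/2}e^{-c|x-x'|^2/t}$ \cite{aronson}. Summing over dyadic annuli, we get
\[
|P_{\epsilon^2R^2}g(x)-g(y)|\le C\epsilon^{1-m/k}R\,\Gamma(y).
\]
Moreover $g\le P_tg+Kt$, because $\Ln g\ge-K$. Hence
\[
g(x)-g(y)\le K\epsilon^2R^2+C\epsilon^{1-m/k}R\,\Gamma(y).
\]
Integrate this against an optimal coupling of $x\sim\mu$ and $y\sim\nu$. By \eqref{dual}
and the Cauchy--Schwarz inequality,
\[
N_K(r_0)\le2K\epsilon^2\sW^2+C\epsilon^{1-m/k}\sW\|\nabla g\|_2-\|\nabla g\|_2^2
\le C\big(K\epsilon^2+\epsilon^{2-2m/k}\big)\sW^2 .
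\]
The choice $\epsilon=K^{-\theta/2}$ proves (i).

(ii) The function $\sqrt{N_K}$ is $1$-Lipschitz in $\nabla\psi\in L^2(\nu)$, being an
infimum of such functions. So $N_K(r_t)$ is locally Lipschitz. Using the minimizer at
time $t$ as a competitor at later times gives
\[
\ddt N_K(r_t)\le-2\int\nabla g\cdot\nabla\varphi(r_t)\dd\nu
=-2\int(\sigma-1)\varphi(r_t)\dd\nu .
\]
By \eqref{obs}, considering separately the parts of $\Omega$ where $r_t\ge1$ and $r_t<1$,
\[
(\sigma-1)\varphi(r_t)\ge(r_t\wedge K-1)\varphi(r_t)-K|\varphi(0+)|\mathbf{1}_\Omega .
\]
The functions $\sigma$ and $r_t$ have the same integral and agree off $\Omega$. Thus
$K\nu(\Omega)=\mu_t(\Omega)\le\mu_t(r_t>K/2)+K\nu(\Omega)/2$. It follows that
$K\nu(\Omega)\le2\mu_t(r_t>K/2)$, which proves (ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop1}}
\begin{proof}
Under (A) or (B), $\varphi(0+)$ is finite and $\varphi(z)\asymp z^\alpha$ on $[2,\infty)$.
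Also $f_\beta(z)\asymp(z-1)^2$ on $[0,4]$, $f_\beta(z)\asymp z^\beta$ on $[2,\infty)$, and
$f+f_1\le Cf_\beta$. Fix $\theta\in(1/m,2/m)$ with $\alpha+\theta>\beta$. Integrating
Lemma \ref{lem1}(ii) and using (i), we obtain for every $K\ge4$
\begin{equation}\label{level}
\int_0^\infty\!\!\int(r_t\wedge K-1)\varphi(r_t)\dd\nu\dd t
\le CK^{1-\theta}\sW^2+C\int_0^\infty\mu_t(r_t>K/2)\dd t .
\end{equation}
The integrand on the left is nonnegative. For $L\ge2$ let
\[
J_\gamma(L)=\int_0^\infty\!\!\int_{\{r_t>L\}}r_t^\gamma\dd\nu\dd t .
\]
This is finite and vanishes for large $L$, since $r_t$ is bounded and tends to $1$
uniformly. For $L_0\ge2$, the quantity $\Sigma=\sup_{L\ge L_0}L^\theta J_\alpha(L)$ is
therefore finite. For $\gamma\in\{1,\beta\}$ we have $\gamma<\alpha+\theta$, and a dyadic
decomposition gives
\begin{equation}\label{tails}
J_\gamma(L)\le C\sum_{j\ge0}(2^jL)^{\gamma-\alpha}J_\alpha(2^jL)
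\le CL^{\gamma-\alpha-\theta}\Sigma,\qquad L\ge L_0 .
\end{equation}
Now take $K=2L$ in \eqref{level}. The left side is at least $cLJ_\alpha(L)$, and the last
integral equals $J_1(L)$. Hence, for $L\ge L_0$,
\[
L^\theta J_\alpha(L)\le C\sW^2+CL^{\theta-1}J_1(L)\le C\sW^2+CL^{-\alpha}\Sigma ,
\]
with $C$ independent of $L_0$. Fix $L_0$ such that $CL_0^{-\alpha}\le1/2$. Then
$\Sigma\le C\sW^2$, and \eqref{tails} gives $J_1(L_0)+J_\beta(L_0)\le C\sW^2$.

On $(0,L_0]$ we have $f_\beta(z)\le C(z-1)\varphi(z)$. So \eqref{level} with $K=2L_0$
controls the remaining part of $e$, and $\int_0^\infty e\dd t\le C\sW^2$. Consequently
\[
\int_0^\infty tI(t)\dd t=\int_0^\infty\D_f(\mu_t\Vert\nu)\dd t\le C\sW^2 .
\]

Let $F(T)=\int_T^\infty e\dd t$. Applying the bound just proved to the reference $\mu_T$,
and then \eqref{tal}, we find $F(T)\le C\,\W^2(\mu_T,\nu)\le Ce(T)=-CF'(T)$. Thus
$F(T)\le C\exp(-cT)\sW^2$. By \eqref{diss}, $e$ is nonincreasing. For integers $n\ge1$
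it follows that
\[
\|X_{n+1}-X_n\|_2^2\le\int_n^{n+1}I\dd t\le\D_f(\mu_n\Vert\nu)\le Ce(n)\le CF(n-1).
\]
Summing the square roots gives $\|X_\infty-X_1\|_2\le C\sW$.
\end{proof}

\subsection{Proof of Proposition \ref{prop2}}
\begin{proof}
We omit the time index and write $a$ for $a(r)$. By Proposition \ref{prop1}, it suffices
to bound $\int_0^1t^2Q\dd t$ and $\int_0^1t^2H\dd t$ by $C\int_0^1tI\dd t$.

\medskip\noindent\textbf{The bound on $Q$ in case (A).}
Let $u=f'(r)$ and $P(z)=\int_0^za(s)\dd s$. Condition (A) gives
$cza(z)\le P(z)\le za(z)$ for all $z>0$. The second derivative formula for the energy
\cite[Theorem 24.2]{villani} reads
\[
I'=-2\int\Big\{P(r)\big[|\nabla^2u|^2+\nabla^2V(\nabla u,\nabla u)\big]
+\big[ra-P(r)\big](\Ln u)^2\Big\}\dd\nu .
\]
Since $\nabla r=(r/a)\nabla u$, integration by parts and the Cauchy--Schwarz inequality give
\begin{align*}
Q=\int|\nabla u|^2\nabla u\cdot\nabla r\dd\nu
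&\le C\int r|\nabla u|^2\big(|\nabla^2u|+|\nabla u|\big)\dd\nu\\
&\le CQ^{1/2}\Big(\int ra\big(|\nabla^2u|^2+|\nabla u|^2\big)\dd\nu\Big)^{1/2}.
\end{align*}
Combining the two displays, we get
\[
I'\le-cQ+C_1\int ra|\nabla u|^2\dd\nu .
\]
If $\alpha=1$, then $a$ is bounded and the last integral is at most $CI$. In this case put
$J=I$.

If $\alpha>1$, the part of that integral over $\{r\le2\}$ is at most $a(2)I$. By
\eqref{diss}, the part over $\{r>2\}$ equals $-\ddt\int\Psi(r)\dd\nu$. Here $\Psi\in C^1$
vanishes on $(0,2]$ and $\Psi''(z)=a(z)^2/z$ for $z>2$. Let
$h(z)=\int_2^{z\vee2}a(s)s^{-1/2}\dd s$. Then $\Psi\le Ch^2$, since both sides are of order
$(z-2)^2$ near $2$ and of order $z^{2\alpha-1}$ at infinity. The function $h(r)$ vanishes
on a set of $\nu$-measure at least $1/2$. So the Poincar\'e inequality gives
$\int\Psi(r)\dd\nu\le C\|\nabla h(r)\|_2^2\le CI$. In this case put
$J=I+C_1\int\Psi(r)\dd\nu$.

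In both cases $0\le J\le CI$ and $J'\le-cQ+CI$. Multiplying by $t^2$ and integrating over
$[0,1]$ proves the bound.

\medskip\noindent\textbf{The bound on $Q$ in case (B).}
The function $y=r^{(\alpha-1)/2}=\sqrt a$ solves
\[
\partial_ty=y^2\Ln y-\kappa y|\nabla y|^2,\qquad
\kappa=\frac2{1-\alpha}-1>m-1\ge2 .
\]
Fix $t_0\in(0,1]$ and put $\delta=\sqrt{t_0}$, $h=1+\delta y$, $z=\delta^{-1}\log h$ and
$\omega=|\nabla z|^2$. Then $\nabla y=h\nabla z$ and $\partial_tz=y^2\Ln z+b\,\omega$, where
$b=\delta y^2-\kappa yh$. By Bochner's identity,
\begin{align*}
\partial_t\omega={}&y^2\Ln\omega+2b\nabla z\cdot\nabla\omega
-2y^2\big[|\nabla^2z|^2+\nabla^2V(\nabla z,\nabla z)\big]\\
&+4yh\,\omega\,\Ln z+2h\big[(2-\kappa)\delta y-\kappa h\big]\omega^2 .
\end{align*}
Consider a positive spatial maximum of $\omega$. There $\nabla\omega=0$ and
$\Ln\omega\le0$. Since $\nabla^2z\,\nabla z=0$, we also have
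$|\nabla^2z|^2\ge(\Delta z)^2/(m-1)$, and therefore
\[
-2y^2|\nabla^2z|^2+4yh\,\omega\,\Delta z\le2(m-1)h^2\omega^2 .
\]
Using $\kappa>2$, $y\le h/\delta$ and Young's inequality, we find at such a point
\[
\partial_t\omega\le-2(\kappa-m+1)h^2\omega^2+Cy^2\omega+Cyh\,\omega^{3/2}
\le h^2\omega\,(-c\omega+C\delta^{-2}).
\]
As $h\ge1$, the maximum principle gives $\omega\le C(\delta^{-2}+t^{-1})$. At time $t_0$
this says $|\nabla\log h|\le C$. Now $\min y\le1$, because $\int r\dd\nu=1$. Hence $h\le C$
and $|\nabla y|^2=h^2\omega\le C/t_0$.

Finally $v=2y\nabla y/(1-\alpha)$, so $|v|^2\le Ca/t$ for $t\le1$. Thus $t^2Q\le CtI$.

\medskip\noindent\textbf{The bound on $H$.}
We have $\partial_tG(r)=a\Ln G(r)+(G'a'-aG'')(r)|\nabla r|^2$. Both terms vanish unless
$1/4\le r\le4$. On that set $a\asymp1$ and $|\nabla r|\asymp|v|$. Therefore
\[
\ddt\|w\|_2^2=-2\int\Ln G(r)\,\partial_tG(r)\dd\nu\le-c\|\Ln G(r)\|_2^2+CQ,
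\qquad\|w\|_2^2\le CI .
\]
The integrated Bochner identity gives $\|\nabla w\|_2^2\le\|\Ln G(r)\|_2^2+C\|w\|_2^2$.
Multiplying the differential inequality by $t^2$ and integrating over $[0,1]$ completes
the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem2}}
\begin{proof}
Put $t=s\exp(-\ell)$ and fix $\ell>0$. By Minkowski's inequality, the function
$s\mapsto\int_t^sA^\eta\dd\tau/\tau$ has norm at most $\ell[A]^\eta$ in
$L^{1/\eta}(\mathrm{d}s/s)$. By H\"older's inequality, the integral with respect to
$\mathrm{d}s/s$ is then at most $\exp(-\ell/4)\,\ell^{\eta_3/\eta}[A]$. This is integrable
in $\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
\begin{proof}
By Proposition \ref{prop1}, it remains to prove $\|X_1-X_0\|_2\le C\sW$. Let
\[
A(t)=te(t)+t^2I(t)+t^3Q(t)+t^3H(t)\quad\text{on }(0,1],
\]
and $A=0$ elsewhere. Propositions \ref{prop1} and \ref{prop2} give $[A]\le C\sW^2$. For
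$0<t<s\le1$,
\begin{equation}\label{kernel}
\Lambda(t,s):=Q(t)^{1/4}Q(s)^{1/4}e(s)^{1/2}
\le\frac1{ts}\Big(\frac ts\Big)^{1/4}A(t)^{1/4}A(s)^{3/4}.
\end{equation}
So $\iint_{t<s\le1}\Lambda\le C\sW^2$ by Lemma \ref{lem2}. We split the velocity as
$v_t=(v_t-w_t)+w_t$.

\medskip\noindent\textbf{Density ratios away from one.}
Let $S_j=(2^j,2^{j+1}]$ for $j\ge1$ and $S_j=[2^j,2^{j+1})$ for $j\le-2$. Put
\[
Y^j_t=|v_t(X_t)|\,\mathbf{1}\{r_t(X_t)\in S_j\},\qquad
a_j=\sup_{S_j}a,\qquad\pi_j(t)=\mu_t(r_t\in S_j).
\]
Then $|(v_t-w_t)(X_t)|\le\sum_jY^j_t$ and $\E(Y_t^j)^4\le a_jQ(t)$.

For $j\ge1$ we have $a_j\le C2^{j(\alpha-1)}$ and $\pi_j\le C2^{j(1-\beta)}e$. For $j\le-2$
we have $2^ja_j\le C2^{j(\alpha\wedge1)}$ and $\pi_j\le C2^je$. Since $\beta>\alpha>0$, in
both cases $a_j\pi_j\le C2^{-c|j|}e$. By H\"older's inequality,
\[
\E\,Y_t^jY_s^j\le\big(a_jQ(t)\big)^{1/4}\big(a_jQ(s)\big)^{1/4}\pi_j(s)^{1/2}
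\le C2^{-c|j|/2}\Lambda(t,s).
\]
Thus $\|\int_0^1Y^j_t\dd t\|_2^2\le C2^{-c|j|/2}\sW^2$. Summing the square roots over $j$,
we get
\begin{equation}\label{bad}
\Big\|\int_0^1(v_t-w_t)(X_t)\dd t\Big\|_2\le C\sW .
\end{equation}

\medskip\noindent\textbf{Density ratios near one.}
Let $Z_t=w_t(X_t)$. For $t<s$,
\begin{equation}\label{split}
\E\,Z_t\cdot Z_s=\int w_t\cdot w_s\dd\mu_t+\E\,Z_t\cdot\big(w_s(X_s)-w_s(X_t)\big).
\end{equation}
Let $\widetilde G(z)=\int_1^z\zeta G'(\zeta)\dd\zeta$. Then
$r_tw_t=-\nabla\widetilde G(r_t)$ and $\widetilde G^2\le Cf_\beta$. The first term of
\eqref{split} therefore equals
\begin{equation}\label{euler}
-\int\widetilde G(r_t)\Ln G(r_s)\dd\nu\le Ce(t)^{1/2}H(s)^{1/2}
\le\frac C{ts}\Big(\frac ts\Big)^{1/2}A(t)^{1/2}A(s)^{1/2}.
\end{equation}

For the second term let $E_t=\{r_t(X_t)\le4\}$. We use the following facts:
\begin{itemize}
\item $Z_t=0$ off $E_t$, and $\mathbb{P}(E_t^c)\le Ce(t)$;
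\item $\E[h(X_t)\mathbf{1}_{E_t}]\le4\int h\dd\nu$ for every $h\ge0$;
\item $\|Z_t\|_4^4+\|w_t\|_4^4\le CQ(t)$.
\end{itemize}
On $E_t\setminus E_s$ we have $w_s(X_s)=0$. By H\"older's inequality, this event
contributes at most $C\Lambda(t,s)$.

For the remaining event put $U=|w_s(X_s)-w_s(X_t)|\mathbf{1}_{E_t\cap E_s}$. The second and
third facts give $\|U\|_4\le CQ(s)^{1/4}$. The second fact, \eqref{lusin} and the $L^2$
bound for $M$ give
\[
\|U\|_1\le C\|X_s-X_t\|_2\,H(s)^{1/2},\qquad\text{where}\quad
\|X_s-X_t\|_2\le\int_t^s\sqrt{I}\dd\tau\le\int_t^sA(\tau)^{1/2}\frac{\mathrm{d}\tau}\tau .
\]
Since $\|U\|_{4/3}\le\|U\|_1^{2/3}\|U\|_4^{1/3}$, the contribution of $E_t\cap E_s$ is at most
\begin{equation}\label{lagr}
\|Z_t\|_4\|U\|_{4/3}\le\frac C{ts}\Big(\frac ts\Big)^{1/4}A(t)^{1/4}A(s)^{5/12}
\Big(\int_t^sA(\tau)^{1/2}\frac{\mathrm{d}\tau}\tau\Big)^{2/3}.
\end{equation}
Lemma \ref{lem2} applies to \eqref{kernel} and \eqref{euler} with $\eta_3=0$, and to
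\eqref{lagr} with $\eta=1/2$ and $\eta_3=1/3$. Hence
\[
\Big\|\int_0^1Z_t\dd t\Big\|_2^2=2\iint_{t<s\le1}\E\,Z_t\cdot Z_s\dd t\dd s\le C\sW^2 .
\]
Together with \eqref{bad}, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
\begin{proof}
Fix a smooth nonconstant function $b$ with $1/2\le b\le2$ and $\int b\dd\nu=1$. Let
$c_0=\frac12\int(b-1)^2\dd\nu$ and $\delta\in(0,1/4]$. Constants without a subscript may
depend on $b$ but not on $\delta$.

\medskip\noindent\textbf{Construction.}
Let $\bar r_t$ solve the first equation in \eqref{flow} with $\bar r_0=\delta b$. Then
$\delta/2\le\bar r_t\le2\delta$ and $\bar r_t\to\delta$ uniformly. So we can fix $T$ with
\begin{equation}\label{moved}
\int b\,(\bar r_0-\bar r_T)\dd\nu\ge c_0\delta .
\end{equation}
For $t\in\{0,T\}$, the density ratio $1+\bar r_t-\delta b$ is within $2\delta$ of one. By
\eqref{tal}, the corresponding measure is within $C\delta$ of $\nu$ in $\W$. Choose a
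finitely supported measure $\varrho=\sum_i\varrho_i\delta_{x_i}$ of mass $1-\delta$, so close
to $(1-\delta b)\nu$ in the weak topology that
\begin{equation}\label{close}
\W(\bar r_t\nu+\varrho,\nu)\le C\delta,\qquad t\in\{0,T\}.
\end{equation}
For small $\epsilon$, let $d_0^\epsilon\ge0$ be smooth, supported in
$\bigcup_iB(x_i,\epsilon)$, and have $\nu$-integral $\varrho_i$ over the $i$th ball. Let
$\mu_t^\epsilon=r_t^\epsilon\nu$ be the flow with $r_0^\epsilon=\delta b+d_0^\epsilon$, and let
$X_t$ be its particles. By comparison $d_t^\epsilon=r_t^\epsilon-\bar r_t\ge0$, and
$\int d_t^\epsilon\dd\nu=1-\delta$.

\medskip\noindent\textbf{The clusters are frozen.}
The growth assumption and the bounds on $\bar r_t$ give
$0\le\varphi(r^\epsilon_t)-\varphi(\bar r_t)\le C_\delta(d_t^\epsilon)^{1-2/m}$. By H\"older's
inequality, every smooth $\zeta$ satisfies
\begin{equation}\label{leak}
\Big|\ddt\int\zeta d_t^\epsilon\dd\nu\Big|\le C_\delta\|\Ln\zeta\|_{m/2}.
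\end{equation}
Given a small $\rho>0$ and $\ell\ge1$, take $0\le\zeta\le1$ to be a smooth function of
$\ell^{-1}\log(|x-x_i|/\rho)$ that equals one on $B(x_i,\rho\exp(-\ell))$ and vanishes off
$B(x_i,\rho)$. Then $|\Ln\zeta|\le C\ell^{-1}|x-x_i|^{-2}$ on the annulus between these
balls. Hence $\|\Ln\zeta\|_{m/2}^{m/2}\le C\ell^{1-m/2}$, which tends to zero as
$\ell\to\infty$ because $m\ge3$.

Letting $\epsilon\to0$ and then $\ell\to\infty$ in \eqref{leak}, we obtain
\[
\liminf_{\epsilon\to0}\ \inf_{t\le T}\int_{B(x_i,\rho)}d_t^\epsilon\dd\nu\ge\varrho_i .
\]
This holds for every $i$ and every small $\rho$, and the total mass is $\sum_i\varrho_i$.
Therefore
\begin{equation}\label{weak}
\mu_t^\epsilon\to\bar r_t\nu+\varrho\quad\text{weakly as }\epsilon\to0,
\text{ uniformly in }t\in[0,T].
\end{equation}

\medskip\noindent\textbf{The other particles move.}
The derivative $f'(z)=\varphi(z)/z+\int_1^z\varphi(s)s^{-2}\dd s$ is bounded above on
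$[1,\infty)$. Thus $f(z)\le C_\delta(1+z)$ for $z\ge\delta/2$, and
$\int_0^TI\dd t\le\D_f(\mu_0^\epsilon\Vert\nu)\le C_\delta$ uniformly in $\eps\relax$.

Now take a smooth $0\le\zeta\le1$ that vanishes near each $x_i$, equals one off
$\bigcup_iB(x_i,\rho)$, and satisfies $\|\nabla\zeta\|_2^2\le C_\varrho\rho^{m-2}$. By the
Cauchy--Schwarz inequality and \eqref{weak},
\[
\limsup_{\epsilon\to0}\big(\E|\zeta(X_T)-\zeta(X_0)|\big)^2
\le C_\delta\limsup_{\epsilon\to0}\int_0^T\!\!\int|\nabla\zeta|^2\dd\mu^\epsilon_t\dd t
\le C_{\delta,\varrho}\,T\rho^{m-2}.
\]
On the other hand,
\begin{align*}
\int\zeta b\dd(\mu_0^\epsilon-\mu_T^\epsilon)
&=\E\,\zeta(X_0)\big(b(X_0)-b(X_T)\big)+\E\big(\zeta(X_0)-\zeta(X_T)\big)b(X_T)\\
&\le\|\nabla b\|_\infty\big(\E\zeta(X_0)\big)^{1/2}\|\dist(X_0,X_T)\|_2
+2\,\E|\zeta(X_T)-\zeta(X_0)| .
\end{align*}
Let $\epsilon\to0$ and then $\rho\to0$. By \eqref{weak} and \eqref{moved}, the limit of the
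left side is at least $c_0\delta$. Also $\E\zeta(X_0)\le\delta$ for small $\epsilon$. Hence
\[
\liminf_{\epsilon\to0}\|\dist(X_0,X_T)\|_2\ge c_0\sqrt\delta/\|\nabla b\|_\infty .
\]

\medskip\noindent\textbf{Conclusion.}
The flow started at $\mu_T^\epsilon$ is the continuation of the original flow. So
\[
\|\dist(X_0,X_T)\|_2\le\Cf(\mu_0^\epsilon)^{1/2}+\Cf(\mu_T^\epsilon)^{1/2}.
\]
For small $\epsilon$, one of $\mu_0^\epsilon,\mu_T^\epsilon\in\Pp$ therefore has cost at least
$c\delta$, and in particular differs from $\nu$. By \eqref{close} and \eqref{weak}, both are
within $C\delta$ of $\nu$ in $\W$. Letting $\delta\to0$ gives the required sequence.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}
\begin{proof}
Constants may now depend on $B$. Put $\varepsilon=\|r_0-1\|_\infty\le B$,
$\Phi_t=\varphi(r_t)$ and $N=\|\nabla\psi_0\|_2^2$. By comparison, $1/B\le r_t\le B$ and
$|\Phi_t|\le C\varepsilon$.

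\medskip\noindent\textbf{The cost is at most $(1+C\varepsilon)N$.}
Along the flow,
\begin{gather*}
\ddt\|\nabla\psi_t\|_2^2\le-c\|r_t-1\|_2^2,\qquad
\ddt\|r_t-1\|_2^2\le-c\|\nabla\Phi_t\|_2^2,\\
\ddt\|\nabla\Phi_t\|_2^2=-2\int a(r_t)(\Ln\Phi_t)^2\dd\nu .
\end{gather*}
Multiply these by $1$, $t$ and $t^2$ respectively and integrate. It follows that
$A(t)=t\|r_t-1\|_2^2+t^3\|\Ln\Phi_t\|_2^2$ satisfies $[A]\le CN$.

Elliptic regularity gives $\|\nabla^2\Phi\|_2\le C\|\Ln\Phi\|_2$. Integration by parts gives
$\|\nabla\Phi\|_4^2\le C\|\Phi\|_\infty\|\nabla^2\Phi\|_2\le C\varepsilon\|\Ln\Phi\|_2$. Since
$v=-\nabla\Phi/r$, we obtain
\[
\|v_t\|_4\le C\varepsilon^{1/2}t^{-3/4}A(t)^{1/4},\qquad
\|\nabla v_t\|_2\le Ct^{-3/2}A(t)^{1/2}.
\]
Write $f'(r)=\Phi+\Theta(\Phi)$, where $\Theta$ is smooth and $\Theta(0)=\Theta'(0)=0$. Then
$\|\Ln\Theta(\Phi)\|_2\le C\varepsilon\|\Ln\Phi\|_2$. For $t<s$,
\begin{align*}
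\E\,v_t(X_t)\cdot v_s(X_s)={}&\int\nabla\Phi_t\cdot\nabla\Phi_s\dd\nu
-\int\Phi_t\,\Ln\Theta(\Phi_s)\dd\nu\\
&+\E\,v_t(X_t)\cdot\big(v_s(X_s)-v_s(X_t)\big).
\end{align*}
The second term is at most $C\varepsilon(ts)^{-1}(t/s)^{1/2}A(t)^{1/2}A(s)^{1/2}$. By
\eqref{lusin} and the bounds on the density ratios, the third is at most
\[
C\|v_t\|_4\|X_s-X_t\|_4\|\nabla v_s\|_2
\le\frac{C\varepsilon}{ts}\Big(\frac ts\Big)^{1/4}A(t)^{1/4}A(s)^{1/2}
\int_t^sA(\tau)^{1/4}\frac{\mathrm{d}\tau}\tau .
\]
Integrate over $t<s$, apply Lemma \ref{lem2}, and use
$\int_0^\infty\nabla\Phi_t\dd t=\nabla\psi_0$. This gives
$\Cf(\mu)\le\|X_\infty-X_0\|_2^2\le(1+C\varepsilon)N$.

\medskip\noindent\textbf{Comparison of $N$ with the optimal cost.}
Let $S_\tau(x)=x+\tau\xi(x)$ for $\tau\in[0,1]$, and let $q_\tau$ be the density of
$(S_\tau)_\#\mu$. By \eqref{ma}, the concavity of $\log\det$ and the boundedness of
$\nabla^2V$,
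\[
q_\tau(S_\tau x)\le q(x)^{1-\tau}p(Sx)^\tau
\le(1+\varepsilon)\,p(S_\tau x)\exp(2C_2|\xi(x)|^2).
\]
Let $\vartheta=\exp(-C_2|\xi|^2)$. A change of variables then gives
\[
\int|\nabla\psi_0(S_\tau x)|^2\vartheta(x)^2\dd\mu(x)\le(1+\varepsilon)N .
\]
Elliptic $W^{2,s}$ estimates give $\|\nabla\psi_0\|_\infty\le C\varepsilon$. Also
$(1-\vartheta)|\xi|\le C|\xi|^2$, since $|\xi|\le\sqrt m$. Splitting
$1=\vartheta+(1-\vartheta)$, we obtain
\[
N=\int\psi_0\dd(\mu-\nu)
=-\int_0^1\!\!\int\nabla\psi_0(S_\tau x)\cdot\xi(x)\dd\mu(x)\dd\tau
\le\sqrt{(1+\varepsilon)N}\,\sW+C\varepsilon\sW^2 .
\]
Hence $N\le(1+C\varepsilon)\sW^2$, and the theorem follows.
\end{proof}

\end{document}
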